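# Entropic min-max problems via finite-particle Best Response dynamics: accuracy and mixing at every temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mean-Field Best Response flow solves entropy-regularized min-max games at a rate that does not depend on the regularization parameter $\sigma$. We show that, for matrix games, the $N$-particle system inherits this property uniformly over all $\sigma\ge0$, exact best responses included. In every game with $n$ actions, its stationary Nikaidò–Isoda error is $O(\sqrt{n/N})$ for bounded $\sigma$. In almost every game it mixes within time $(1+o(1))\log N$ at all temperatures, and this is optimal. If the equilibrium is unique and completely mixed, there is cutoff at time $\frac12\log N$, with a window bounded independently of $N$ and $\sigma$.

## 1. Introduction

Entropy is added to a min-max game to make it tractable, and one would like to add as little as possible. Convergence rates of mean-field methods usually collapse in this limit. Lascu, Majka and Szpruch [LMS] proved that the *Mean-Field Best Response* (MF-BR) flow is an exception: its exponential rate is the same for every $\sigma>0$.

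An algorithm or a population, however, has finitely many particles. The usual comparison with the flow uses the Lipschitz constant of the best response, which is of order $\sigma^{-2}$. It therefore needs more and more particles as $\sigma\to0$. This paper asks whether the $\sigma$-free rate exists only in the infinite-particle limit. We show that finite populations have it too.

### 1.1. Notation and setup

Let $\mathcal X,\mathcal Y$ be finite sets with $n_1,n_2\ge2$ elements, and put $n=n_1+n_2$ and $D=n-2$. Fix probability measures $\pi$ on $\mathcal X$ and $\rho$ on $\mathcal Y$ with full support. For $f:\mathcal X\times\mathcal Y\to\mathbb R$, $\sigma\ge0$ and $\tau=\sigma^2/2$, set
$$F(\nu,\mu)=\sum_{x,y}f(x,y)\nu(x)\mu(y),\qquad V^\sigma(\nu,\mu)=F(\nu,\mu)+\tau \operatorname{D_{KL}}(\nu|\pi)-\tau \operatorname{D_{KL}}(\mu|\rho).$$
The Nikaidò–Isoda error is
$$\operatorname{NI}(\nu,\mu)=\max_{\mu'}V^\sigma(\nu,\mu')-\min_{\nu'}V^\sigma(\nu',\mu).$$
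Its zeros are the mixed Nash equilibria (MNEs). For $\sigma>0$ there is exactly one, $(\nu^*_\sigma,\mu^*_\sigma)$, and the best responses are
$$\Psi_\sigma(\mu)(x)\propto\pi(x)e^{-F(\delta_x,\mu)/\tau},\qquad \Phi_\sigma(\nu)(y)\propto\rho(y)e^{F(\nu,\delta_y)/\tau}.$$
For $\sigma=0$, fix any maps $\Psi_0(\mu)\in\arg\min F(\cdot,\mu)$ and $\Phi_0(\nu)\in\arg\max F(\nu,\cdot)$. All results are uniform in this choice.

### 1.2. Finite-particle best response dynamics

The MF-BR flow with learning rate $\alpha>0$ is
$$\dot\nu_t=\alpha(\Psi_\sigma(\mu_t)-\nu_t),\qquad \dot\mu_t=\alpha(\Phi_\sigma(\nu_t)-\mu_t).$$
It satisfies $\operatorname{NI}(\nu_t,\mu_t)\le e^{-\alpha t}\operatorname{NI}(\nu_0,\mu_0)$ [LMS].

In the particle system each player has $N$ particles, with empirical measures $\nu^N_t,\mu^N_t$. Each particle has an independent Poisson clock of rate $\alpha$. When it rings, the particle is redrawn from $\Psi_\sigma(\mu^N_t)$ or $\Phi_\sigma(\nu^N_t)$, according to its owner.

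The counts $Z_t=(N\nu^N_t,N\mu_t^N)$ form a Markov chain. From $z=(k,l)$, the first player's jumps are
$$k\to k+e_i-e_j\quad\text{at rate }\alpha\,k_j\,\Psi_\sigma(l/N)(i),$$
and the second player's are analogous. We allow $i=j$. Write $r(z,z')$ for the rates, $\mathcal L$ for the generator and $P_t$ for the semigroup. When the invariant law $\Pi$ is unique, put
$$\Delta(t)=\max_z\operatorname{TV}(P_t(z,\cdot),\Pi).$$

#### 1.2.1. Sketch of the convergence proof

The hard regime is $\sigma^2\ll N^{-1/2}$. At distance $N^{-1/2}$ from a mixed equilibrium, the drift is then of order one and essentially discontinuous. It is $\sqrt N$ times faster than the noise, and its orbits can be very complicated [OS]. There is no linearization, no reversibility and no formula for $\Pi$.

Two facts replace these tools. First, a player's response ignores that player's own counts. Summing the rates into a state gives
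$$\sum_{z}r(z',z)=2\alpha N,\qquad \sum_z r(z,z')\le\alpha(2N+D),\tag{1.1}$$
with equality when all counts of $z'$ are positive. So counting measure is almost invariant, however irregular the responses are. This lets us bound the particle error by the production of Shannon entropy.

Second, the fast part of the drift conserves a convex function $W$. For a cutoff $\omega=\chi(W)$, convexity bounds $\mathcal L\omega$ from above, and (1.1) turns this into an $\ell^1$ bound. That is enough for Nash's logarithmic estimate, which makes the laws from any two central states overlap in bounded time.

### 1.3. Our contribution

We prove that the particle system obeys the mean-field bound on $\operatorname{NI}$ up to an explicit error that does not deteriorate as $t\to\infty$ or $\sigma\to0$ (Theorem 2.1). For every game with a unique equilibrium, we determine to first order the worst mixing time over all temperatures. It is $\frac1{2\alpha}\log N$ if the equilibrium is completely mixed and $\frac1\alpha\log N$ otherwise (Theorems 2.2 and 2.3). No relation between $N$ and $\sigma$ is required. To our knowledge, neither the error rate nor the mixing time was known for general matrix games at $\sigma=0$.

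### 1.4. Related works

#### 1.4.1. Best response and fictitious play dynamics

The Lyapunov property of $\operatorname{NI}$ is due to [Ha, HSo] for $\sigma=0$, to [HH] for perturbed finite games and to [LMS] on spaces of measures. Step 2 of Section 3 is their cancellation.

Deterministic discretization destroys the rate at $\sigma=0$: fictitious play can converge with an arbitrarily small polynomial exponent [DP, Wa, ALW]. Li and Tewari [LT] showed that freshly subsampling the history in each round gives vanishing regret. The idea that sampling noise can replace a regularizer appears there.

For finite populations, qualitative limits as $N\to\infty$ are known for fixed $\sigma>0$ [HSa] and for $\sigma=0$ [Go, RS].

#### 1.4.2. Particle systems and mixing times

Particle replacement schemes for best response flows appear in [CRW, K+]. Kim et al. [K+] analyse the Euler scheme of the MF-BR flow at fixed $\sigma>0$ and leave its particle error aside. Local stability of Langevin descent-ascent and of its particle system is studied in [S+].

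For $\sigma>0$ our chain is Blume's logit dynamics [Bl]. In potential games its mixing time can be exponential in the inverse temperature [A+]. Cutoff results for mean-field chains such as [LLP, BBL] concern a fixed smooth drift, which corresponds to fixed $\sigma>0$.

#### 1.4.3. Methods

The heat kernel, moment and logarithmic estimates of Section 4 are adapted from Nash and Moser [Na, Mo]. Bedrossian and Liss [BL] used related ideas to obtain uniform spectral gaps for diffusions with a fast, smooth, conservative drift. Entropy increments are used as a source of regularity in [B+]. We also use the form of Harris' theorem in [HM] and Yau's relative entropy method [Ya].

## 2. Main results

**Assumption 1** (Bounded payoff). $|f|\le1$.

**Assumption 2** (Unique equilibrium). The game with $\sigma=0$ has a unique MNE $(\nu_0^*,\mu_0^*)$.

**Assumption 3** (Completely mixed equilibrium). Assumption 2 holds, and $\nu_0^*,\mu_0^*$ have full support.

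Assumption 1 is a normalization. Assumption 2 holds for Lebesgue-almost every $f$. Below, $c,C,N_0>0$ depend only on $(f,\pi,\rho)$ and may change from line to line.

**Theorem 2.1** (Accuracy). *Let Assumption 1 hold. For all $N\ge1$, $\sigma\ge0$, $t\ge0$ and every initial law,*
$$\mathbb E\operatorname{NI}(\nu^N_t,\mu^N_t)\le e^{-\alpha t}\,\mathbb E\operatorname{NI}(\nu^N_0,\mu^N_0)+4\sqrt{\frac nN\Big(2+\log\Big(1+\frac{2N}n\Big)\Big)}+(2+\sigma^2)\frac nN .$$
*Under every invariant law, $\mathbb E\operatorname{NI}\le4\sqrt{n/N}+(2+\sigma^2)n/N$.*

**Theorem 2.2** (Cutoff at every temperature). *Let Assumptions 1 and 3 hold. For all $N\ge N_0$ and $\sigma\ge0$, the invariant law is unique. From every initial state,*
$$\mathbb E\big[\operatorname{TV}(\nu^N_t,\nu^*_\sigma)+\operatorname{TV}(\mu^N_t,\mu^*_\sigma)\big]\le C\big(e^{-\alpha t}+N^{-1/2}\big).$$
*Moreover, for $s\ge0$,*
$$\Delta\Big(\frac{\frac12\log N+s}\alpha\Big)\le Ce^{-cs},\qquad \Delta\Big(\frac{\frac12\log N-s}\alpha\Big)\ge1-Ce^{-cs},$$
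*where $s\le\frac12\log N$ in the second bound.*

In particular, every nonzero eigenvalue of $\mathcal L$ has real part at most $-c\alpha$.

**Theorem 2.3** (Mixing in almost every game). *Let Assumptions 1 and 2 hold. For $N\ge N_0$, the invariant law is unique for every $\sigma\ge0$, and*
$$\lim_{N\to\infty}\ \sup_{\sigma\ge0}\ \Delta\Big(\frac{\log N+C\log\log N}{\alpha}\Big)=0 .$$
*If Assumption 3 fails, then for $\tau\le(\log N)^{-2}$ and $0\le s\le\log N$,*
$$\Delta\big((\log N-s)/\alpha\big)\ge1-\exp(-e^s)-o(1).$$

**Proposition 2.4** (Sharpness).

1. *In matching pennies with $\sigma=0$ and $N$ odd, every invariant law has $\mathbb E\operatorname{NI}\ge\frac1{2\sqrt N}$.*
2. *For each $m\ge2$ there are an $m\times m$ game, responses $\Psi_0,\Phi_0$ and an initial state such that $\mathbb E\operatorname{NI}(\nu^N_t,\mu^N_t)\ge1$ whenever $4\alpha Nt\le m-1$.*
3. *There is a $4\times4$ game such that, for odd $N$ and $\sigma>0$, $\Delta(t)\le\frac14$ implies $t\ge e^{2/(N\sigma^2)}/(16\alpha N)$.*

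**Remark 2.5.** By item 1, the exponent of $N$ in Theorem 2.1 is optimal. By item 2, $N$ must grow linearly with the number of actions. So the theorem has no analogue for arbitrary bounded payoffs on the infinite action spaces of [LMS]. By item 3, Assumption 2 cannot be dropped from Theorem 2.3.

We do not prove that $\sqrt{n/N}$ is jointly optimal, and we do not treat nonlinear $F$. The constants in Theorems 2.2 and 2.3 are not explicit.

In all proofs we rescale time so that $\alpha=1$.

## 3. Proof of Theorem 2.1

At a state $z=(k,l)$, write $\nu=k/N$, $\mu=l/N$, $\Psi=\Psi_\sigma(\mu)$ and $\Phi=\Phi_\sigma(\nu)$. Let $\tilde\nu(j)=(k_j+1)/(N+n_1)$, so that $\|\tilde\nu-\nu\|_1\le2n_1/N$.

*Step 1: The regularizer.* The convex function $\psi(a)=a\log a$ satisfies
$$\psi(a+1)-\psi(a)\le\log(a+1)+1,\qquad \psi(a)-\psi(a-1)\ge\log a+1-1/a,$$
for $a\ge0$ and $a\ge1$ respectively. So the jump $(i,j)$ increases $N\operatorname{D_{KL}}(\nu|\pi)$ by at most
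$$\log\frac{k_i+1}{N\pi(i)}-\log\frac{k_j}{N\pi(j)}+\frac1{k_j}.$$
Average over $i\sim\Psi$ and $j\sim\nu$, and use $\operatorname{D_{KL}}(\Psi|\tilde\nu)\ge0$. This gives
$$\mathcal L\operatorname{D_{KL}}(\nu|\pi)\le\operatorname{D_{KL}}(\Psi|\pi)-\operatorname{D_{KL}}(\nu|\pi)+2n_1/N.$$

*Step 2: The mean-field cancellation.* Put
$$g(\nu)=\max_{\mu'}\{F(\nu,\mu')-\tau\operatorname{D_{KL}}(\mu'|\rho)\},\qquad R_1=\mathcal Lg-F(\Psi-\nu,\Phi).$$
The maximum is attained at $\Phi$. By Step 1, the function $G_1=\max_{\mu'}V^\sigma(\nu,\mu')=g(\nu)+\tau\operatorname{D_{KL}}(\nu|\pi)$ satisfies
$$\mathcal LG_1\le V^\sigma(\Psi,\Phi)-G_1+R_1+2\tau n_1/N.$$
Exchanging the players gives the same bound for $G_2=-\min_{\nu'}V^\sigma(\nu',\mu)$, with $-V^\sigma(\Psi,\Phi)$, $n_2$ and a remainder $R_2$. Hence
$$\mathcal L\operatorname{NI}\le-\operatorname{NI}+R_1+R_2+2\tau n/N.\tag{3.1}$$
For $\sigma>0$ we have $g(\nu)=\tau\log\sum_y\rho(y)e^{F(\nu,\delta_y)/\tau}$, and Hoeffding's lemma gives $R_1,R_2\le2/(\tau N)$. We record the consequence for Section 5:
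$$\mathcal L\operatorname{NI}\le-\operatorname{NI}+(2\tau n+4/\tau)/N.\tag{3.2}$$

*Step 3: Entropy production controls the remainders.* Let $p=p_t$ be the law of $Z_t$, and let $S(t)=-\sum p\log p$. For $t>0$ the support of $p_t$ is constant and closed under jumps, so
$$S'(t)=\sum_{z,z'}p(z)r(z,z')\log\frac{p(z)}{p(z')}.$$
Draw $z\sim p$, then $i\sim\Psi$ and $j\sim\nu$, and set $z'=(k',l)=(k+e_i-e_j,l)$. The triple $(i,j,z')$ determines $z$. We compare its law $\mathsf P$ with a second probability measure $\mathsf Q$:
$$\mathsf P(i,j,z')=p(z)\,\Psi(i)\,\frac{k_j}N,\qquad \mathsf Q(i,j,z')=p(z')\,\Psi(i)\,\frac{k'_j+1}{N+n_1}.$$
The factor $\Psi(i)$ is the same at $z$ and $z'$, because it depends only on $l$. Since $k_j\le k_j'+1$,
$$I_1:=\operatorname{D_{KL}}(\mathsf P|\mathsf Q)\le\mathbb E_{\mathsf P}\log\frac{p(z)}{p(z')}+\frac{n_1}N.$$
Defining $I_2$ likewise for the second player, we obtain $0\le I_1+I_2\le(S'+n)/N$.

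With $\nu'=k'/N$, the definition of $g$ gives
$$N\big(g(\nu')-g(\nu)\big)\le F\big(\delta_i-\delta_j,\Phi_\sigma(\nu')\big).$$
The right side is a function of $(i,j,z')$, bounded by $2$ in absolute value. Its $\mathsf Q$-mean is $\mathbb E_pF(\Psi-\tilde\nu,\Phi)$. By Pinsker's inequality,
$$\mathbb E_pR_1\le2\sqrt{2I_1}+2n_1/N.$$
The same argument applies to $R_2$, and (3.1) yields
$$\frac{d}{dt}\mathbb E\operatorname{NI}\le-\mathbb E\operatorname{NI}+4\sqrt{\frac{S'(t)+n}N}+(2+\sigma^2)\frac nN.\tag{3.3}$$

*Step 4: Integration.* Under an invariant law both derivatives vanish, which proves the second claim. In general, Cauchy–Schwarz, integration by parts and $S\ge0$ give
$$\Big(\int_0^te^{s-t}\sqrt{S'(s)+n}\,ds\Big)^2\le\int_0^te^{s-t}(S'(s)+n)\,ds\le S(t)+n .$$
There are at most $\binom{2N+n}{n}$ states, so $S(t)\le n+n\log(1+2N/n)$. Integrating (3.3) finishes the proof. ∎

## 4. Proof of Theorem 2.2

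Move the origin to $N(\nu^*_\sigma,\mu_\sigma^*)$, so that a state is $z=(u,v)=(k-N\nu^*_\sigma,\,l-N\mu^*_\sigma)$. Dropping the last coordinates of $u$ and $v$ embeds the state space in a translate of $\mathbb Z^D$. Let $|\cdot|$ be the sup norm there. An *edge* is a pair of nearest neighbours in this lattice. Put
$$\theta=N\tau,\qquad \kappa=\frac N{\theta+\sqrt N}.$$
When $\theta=0$, a quotient by $\theta$ means $+\infty$. We take $N\ge N_0$ throughout. The next two lemmas are proved in Appendix A.

**Lemma 4.1.** *There is $\delta>0$ such that all weights of $\nu^*_\sigma,\mu^*_\sigma$ are at least $4\delta$, for every $\sigma\ge0$. There is a convex function $W$ on $\mathbb R^D$, with $W(0)=0$ and a choice of subgradients $\nabla W$, such that*
$$\frac{c|z|^2}{\theta+|z|}\le W(z)\le\frac{C|z|^2}{\theta+|z|},\qquad|\nabla W(z)|\le C\min\{1,|z|/\theta\},\tag{4.1}$$
*and, at every state,*
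$$N\operatorname{NI}=W+\theta\big(\operatorname{D_{KL}}(\nu|\nu^*_\sigma)+\operatorname{D_{KL}}(\mu|\mu^*_\sigma)\big),\tag{4.2}$$
$$0\le\mathcal LW+\langle\nabla W,z\rangle\le CN/\theta.\tag{4.3}$$
*For $\theta>0$, the function $w(\zeta)=W(\theta\zeta)/\theta$ satisfies*
$$\langle\nabla w,\zeta\rangle\ge w+c\min\{w,1\},\qquad\langle\nabla w,\zeta\rangle\ge2w-Cw^{3/2}\ \text{ if }w\le1.\tag{4.4}$$

We will use the following consequence of (4.1):
$$W(z)\ge c\,\kappa\,|z|/\sqrt N\quad\text{for }|z|\ge\sqrt N.\tag{4.5}$$
Let $B$ and $B'$ be the sets of states with all counts at least $2\delta N$ and $3\delta N$ respectively. Put $t_0=\delta/4$, and let $P^B_t$ be the kernel of the chain killed on leaving $B$.

**Lemma 4.2.**

*(a) If an edge meets $B$, its two endpoints jump to a common state, each at rate at least $cN$. Each jump is used in this way by at most $C$ edges.*

*(b) $P^B_t(z,z')\le C(Nt)^{-D/2}$ for $0<t\le t_0$.*

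*(c) Started from $z\in B'$, the chain leaves $B$ by time $t_0$ with probability at most $C/N$. Its entropy satisfies $S(t)\ge\frac D2\log(Nt)-C$ for $0<t\le t_0$.*

*Step 1: Return to the scale $\sqrt N$.* We prove that, for all states $z$ and all $t\ge0$,
$$\mathbb E_z|Z_t|\le C\big(e^{-t}|z|+\sqrt N\big).\tag{4.6}$$
This gives the first estimate of the theorem.

Suppose first that $\theta\le\sqrt N$. Let $U=\sqrt N\operatorname{NI}$ and $a(t)=\mathbb E_zU(Z_t)$. The relative entropies in (4.2) are at most $C|z|^2/N^2$, so
$$U\le C|z|/\sqrt N,\qquad |z|/\sqrt N\le C(1+U).$$
We claim that
$$a(t)\le e^{-t}U(z)+C\sqrt{1+U(z)}\qquad(t\le t_0).\tag{4.7}$$
If $z\notin B'$, then $U(z)\ge c\sqrt N$, and (4.7) follows from Theorem 2.1.

Let $z\in B'$. By (B3), $S(t)\le\frac D2\log N+D\log(1+a(t))+C$. Together with Lemma 4.2(c), this gives
$$\int_0^t\sqrt s\,S'(s)\,ds=\int_0^t\frac{S(t)-S(s)}{2\sqrt s}\,ds\le C+C\log(1+a(t)).$$
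Cauchy–Schwarz with weight $\sqrt s$ now bounds $\int_0^t\sqrt{S'+n}\,ds$ by $C\sqrt{1+a(t)}$. So (3.3) gives
$$a(t)\le e^{-t}U(z)+C\sqrt{1+a(t)}.$$
This implies $a(t)\le C(1+U(z))$, and hence (4.7).

By (4.7), the Markov property and Jensen's inequality,
$$\sqrt{1+a(t+t_0)}\le e^{-t_0/2}\sqrt{1+a(t)}+C\qquad(t\ge0).$$
Iteration gives $a(t)\le C(e^{-t}U(z)+1)$, which is (4.6).

Suppose now that $\theta>\sqrt N$. Put $\epsilon=\sqrt N/\theta$, $\zeta=z/\theta$ and $q=\langle\nabla w,\zeta\rangle$. Then (4.3) gives $\mathcal Lw\le-q+C\epsilon^2$. For a small constant $b\in(0,1)$, consider the concave increasing function
$$\Gamma(w)=w+b\min\{w/\epsilon,\sqrt w,1\},$$
whose right derivative satisfies $\Gamma'\le2/\epsilon$. By (4.4), $\Gamma'(w)q-\Gamma(w)$ is

- at least $-2\epsilon$ if $w<\epsilon^2$;
- equal to $(q-w)+b\frac{q-2w}{2\sqrt w}\ge(c-Cb)w\ge0$ if $\epsilon^2\le w<1$;
- equal to $q-w-b\ge0$ if $w\ge1$.

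By concavity, $\mathcal L\Gamma(w)\le\Gamma'(w)\mathcal Lw\le-\Gamma(w)+C\epsilon$. By (4.1), $\Gamma(w)\le C|\zeta|$ and $|\zeta|\le C(\Gamma(w)+\epsilon)$. Gronwall's inequality gives (4.6).

*Step 2: Overlap in bounded time.* Fix $R_0$. In this step, constants may also depend on $R_0$. We show that
$$\operatorname{TV}\big(P_{t_0}(z_0,\cdot),P_{t_0}(z_1,\cdot)\big)\le1-c\quad\text{if }|z_0|,|z_1|\le R_0\sqrt N.\tag{4.8}$$

Let $p_t=N^{D/2}P^B_t(z_0,\cdot)$ for $t\in J=[t_0/2,t_0]$. By (4.6) and Lemma 4.2(c), there is a constant $R\ge1$ such that the box $Q=\{|z|\le R\sqrt N\}$ has $P_t^B(z_0,Q)\ge\frac12$ on $J$. By Lemma 4.2(b), $p_t\le C$. Hence
$$\#\{z\in Q:\ p_t(z)\ge c\}\ge c|Q|\qquad(t\in J).\tag{4.9}$$

We next construct the cutoff. Let $h=W/\kappa$. By (4.1), $h\le C_1$ on $\{|z|\le2R\sqrt N\}$ for some constant $C_1$. Choose a smooth nonincreasing $\chi$ that equals $1$ on $[0,C_1]$ and $0$ on $[2C_1,\infty)$. Put $\omega=\chi(h)$.

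By (4.5), both $\omega$ and $\mathcal L\omega$ vanish outside a box $Q'\subset B$ of radius $C\sqrt N$. On $Q'$, (4.1) shows that a jump changes $h$ by at most $C/\sqrt N$. Also $\mathcal Lh\ge-Ch$, by (4.1) and (4.3). Since $\chi'\le0$, Taylor's formula gives
$$\mathcal L\omega\le\chi'(h)\mathcal Lh+C\le C\quad\text{on }Q'.$$
By (1.1), $\sum_z\mathcal L\omega=D\sum_z\omega\ge0$. The negative part of $\mathcal L\omega$ therefore has no more mass than the positive part, and
$$\sum_z|\mathcal L\omega-D\omega|\le CN^{D/2}.\tag{4.10}$$

Let $\Lambda\le N$ be large, to be fixed below. Until then, constants do not depend on $\Lambda$. Put $\ell_t=\log(p_t+e^{-\Lambda})$, so that $|\ell_t|\le\Lambda$ on $J$. For $z'\in B$, the forward equation and (1.1) give
$$\partial_tp_t(z')=\sum_zr(z,z')\big(p_t(z)-p_t(z')\big)+Dp_t(z').$$
Thus $\partial_t\ell_t(z')\ge\sum_zr(z,z')\big(e^{\ell_t(z)-\ell_t(z')}-1\big)$. Multiply by $\omega(z')$ and sum. With $\Upsilon(x)=e^x-1-x$, we get
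$$\frac d{dt}\sum_z\omega\,\ell_t\ \ge\ \sum_{z,z'}\omega(z')r(z,z')\,\Upsilon\big(\ell_t(z)-\ell_t(z')\big)+\sum_z\ell_t\,(\mathcal L\omega-D\omega).$$
By (4.10), the integral over $J$ of the double sum is at most $C\Lambda N^{D/2}$.

For $0<s\le1$ and all $x\in\mathbb R$, we have $|x|\le s+C\Upsilon(x)/s$. Take $s=\sqrt{\Lambda/N}$ and use Lemma 4.2(a), noting that $\omega=1$ within one jump of $Q$. This gives
$$\int_J\ \sum_{\text{edges }\{z,z'\}\subset Q}|\ell_t(z)-\ell_t(z')|\,dt\le CN^{D/2}\sqrt{\Lambda/N}.$$
By the Poincaré inequality (B2),
$$\int_J\frac1{|Q|^2}\sum_{z,z'\in Q}|\ell_t(z)-\ell_t(z')|\,dt\le C\sqrt\Lambda.$$

Let $\lambda_0(t)$ be the fraction of $Q$ on which $p_t<e^{-\Lambda}$. There $\ell_t\le1-\Lambda$, whereas $\ell_t\ge-C$ on the set in (4.9). Hence
$$(\Lambda-C)\int_J\lambda_0(t)\,dt\le C\sqrt\Lambda .$$
Fix $\Lambda$ so large that the average of $\lambda_0$ over $J$ is at most $\frac14$. The same holds for the fraction $\lambda_1$ associated with $z_1$. So at some $t\in J$, both kernels are at least $e^{-\Lambda}N^{-D/2}$ on a common half of $Q$. Total variation is nonincreasing in time, and (4.8) follows.

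*Step 3: Upper bound.* For two copies of the chain, let $\Sigma=(|z|+|z'|)/\sqrt N$. By (4.6), there are constants $T\ge t_0$ and $K>0$ with $\mathbb E\Sigma_T\le\Sigma_0/2+K$ under any coupling. Let $c_0$ be the constant in (4.8) for $R_0=4K$. Put $b=c_0/(6K)$ and
$$\mathsf d(z,z')=\mathbf 1_{z\ne z'}(1+b\Sigma).$$
Start from $z\ne z'$ and couple the laws at time $T$ maximally.

- If $\Sigma_0\le4K$, then $\mathbb E\mathsf d_T\le1-c_0+3bK\le(1-c_0/2)\mathsf d_0$.
- If $\Sigma_0>4K$, then $\mathbb E\mathsf d_T\le1+\frac34b\Sigma_0\le\frac{1+3bK}{1+4bK}\mathsf d_0$.

So the invariant law $\Pi$ is unique. By (4.6), $\int|z|\,d\Pi\le C\sqrt N$. Iterating the contraction gives
$$\operatorname{TV}(P_t(z,\cdot),\Pi)\le C\big(1+|z|/\sqrt N\big)e^{-ct}.\tag{4.11}$$
At time $\frac12\log N$, (4.6) gives $\mathbb E|Z_t|\le C\sqrt N$ from every initial state. The upper bound follows from the Markov property.

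*Step 4: Lower bound.* Let $t=\frac12\log N-s$ and $A=\{|z|\le e^{s/2}\sqrt N\}$. Then $\Pi(A)\ge1-Ce^{-s/2}$. By (1.1), the column sums of $P_t$ are at most $e^{Dt}$. There are at least $cN^D$ states, so some state $z$ satisfies
$$P_t(z,A)\le CN^{-D}e^{Dt}|A|\le Ce^{-Ds/2}.$$
This completes the proof. ∎

## 5. Proof of Theorem 2.3

Write $L_N=\log\log N$. All $o(1)$ terms are uniform in $\sigma$ and in the initial state. It suffices to find a time $t\le\log N+CL_N$ at which all the laws $P_t(z,\cdot)$ are within $o(1)$ of a single law. The invariant law is then unique and within $o(1)$ of that law, and $\Delta$ is nonincreasing.

*Step 1: Low temperature, $\tau\le(\log N)^{-2}$.* Let $\mathcal X^*,\mathcal Y^*$ be the supports of $\nu_0^*,\mu_0^*$, and call all other actions *outside* actions. By (B5), outside actions are strictly suboptimal at the equilibrium.

It follows that the game restricted to $\mathcal X^*\times\mathcal Y^*$ has no other MNE at $\sigma=0$. Indeed, a small step from $(\nu_0^*,\mu_0^*)$ towards another one would be an MNE of the full game. By the first paragraph of Appendix A, $|\mathcal X^*|=|\mathcal Y^*|$. So the restricted game is either $1\times1$ or satisfies Assumption 3.

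Let $\operatorname{NI}^0$ be the unregularized error. By compactness, there is $\gamma>0$ such that all outside actions are suboptimal by at least $\gamma$ whenever $\operatorname{NI}^0\le2\gamma$. Since $\operatorname{NI}^0\le\operatorname{NI}+C\tau$, Theorem 2.1 gives
$$\mathbb P\big(\operatorname{NI}^0(Z_t)>\gamma\big)\le Ce^{-t}+C(\log N)^{-2}.$$
Sum this over a grid of mesh $\gamma/8$ in $[L_N,2\log N]$. A jump changes $\operatorname{NI}^0$ by at most $2/N$. A grid interval contains more than $\gamma N/2$ jumps with probability at most $C/N$. Hence $\operatorname{NI}^0\le2\gamma$ throughout $[L_N,2\log N]$ with probability $1-o(1)$.

From such a state, a jump selects an outside action with probability at most $Ce^{-\gamma(\log N)^2}$. So, with probability $1-o(1)$, no outside action is selected in $[L_N,2\log N]$.

Put $t_1=\log N+2L_N$. With probability at least $1-2/\log N$, every clock rings in $[L_N,t_1]$. Thus $Z_{t_1}$ is a state of the restricted game with probability $1-o(1)$.

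Define the restricted chain by conditioning the responses on $\mathcal X^*$ and $\mathcal Y^*$. Where this is undefined, which requires $\sigma=0$, use any restricted best response. The two chains can be coupled to agree on $[t_1,2\log N]$ with probability $1-o(1)$. This settles the $1\times1$ case.

Otherwise, Theorem 2.1 and (3.2) give
$$N\,\mathbb E\operatorname{NI}(Z_{t_1})\le C\min\{\sqrt{N\log N},1/\tau\}\le C\kappa\sqrt{\log N}.$$
At a restricted state, the error in the restricted game is at most $\operatorname{NI}$. Apply (4.2) and (4.5) to the restricted game. In its coordinates, $|Z_{t_1}|\le\sqrt N\log N$ with probability $1-o(1)$. By (4.11), after a further time $CL_N$ the law is within $o(1)$ of the restricted invariant law.

In particular, the $\Pi$-probability that some particle uses an outside action is $o(1)$. If an outside action exists, start all $N$ particles of its owner there. One of them survives until time $\log N-s$ with probability at least $1-\exp(-e^s)$. This proves the lower bound.

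*Step 2: Localization for $\tau>(\log N)^{-2}$.* We now work with labelled particles and keep the notation $z,r$ for configurations and rates. We show that the law approaches
$$\mathsf m=(\nu^*_\sigma)^{\otimes N}\otimes(\mu_\sigma^*)^{\otimes N}.$$
Put $\beta=1/\tau$, $K=\beta\operatorname{NI}$ and $\mathsf e=\|\nu-\nu^*_\sigma\|_1+\|\mu-\mu^*_\sigma\|_1$. For $\sigma>0$, identity (4.2) holds in every game, with $W\ge0$. Together with Pinsker's inequality and (3.2), it gives
$$\mathsf e^2/4\le K\le C\log^2N,\qquad\mathcal LK\le-K+CN^{-1}\log^4N.$$
Let $t_2=\log N$, $t_3=t_2+9L_N$ and $G=\{\mathsf e\le N^{-2/5}\}$. Then $\mathbb EK(Z_{t_2})\le CN^{-1}\log^4N$. By the maximal inequality for nonnegative supermartingales, the system stays in $G$ throughout $[t_2,t_3]$ with probability at least $1-CN^{-1/5}\log^5N$.

Let $p_t=g_t\mathsf m$ be its law. Write $\operatorname{Ent}_a$ for entropy in the coordinate of particle $a$, as in (B4). By the chain rule, redrawing a particle $a$ of the first player changes $\operatorname{D_{KL}}(p_t|\mathsf m)$ by
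$$-\mathsf m(\operatorname{Ent}_ag_t)+\mathbb E\operatorname{D_{KL}}(\Psi|\nu^*_\sigma).$$
Here $\operatorname{D_{KL}}(\Psi|\nu^*_\sigma)\le C\beta^2\mathsf e^2$, because $\Psi$ is the exponential tilt of $\nu^*_\sigma$ by a function of oscillation at most $2\beta\mathsf e$. The second player is treated in the same way. By convexity of relative entropy and (B4),
$$\frac d{dt}\operatorname{D_{KL}}(p_t|\mathsf m)\le-\operatorname{D_{KL}}(p_t|\mathsf m)+CN\beta^2\,\mathbb EK(Z_t).$$
The initial value is at most $CN(1+\beta)$. Therefore $\operatorname{D_{KL}}(p_{t_2}|\mathsf m)\le C\log^8N$.

*Step 3: Convergence to $\mathsf m$.* The failure of $\mathsf m$ to be invariant at a configuration $z'$, with empirical measures $\nu,\mu$, is
$$\mathsf s(z'):=\sum_z\frac{\mathsf m(z)r(z,z')}{\mathsf m(z')}-2N=N\sum_x(\nu-\nu^*_\sigma)\frac{\Psi}{\nu^*_\sigma}+N\sum_y(\mu-\mu^*_\sigma)\frac{\Phi}{\mu^*_\sigma}.$$
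On $G$,
$$\frac{\Psi(x)}{\nu^*_\sigma(x)}=1-\beta F(\delta_x-\nu^*_\sigma,\mu-\mu^*_\sigma)+O(\beta^2\mathsf e^2),$$
and similarly for $\Phi$ with the opposite sign. The two first-order contributions $\mp N\beta F(\nu-\nu^*_\sigma,\mu-\mu^*_\sigma)$ cancel. So $|\mathsf s|\le CN\beta^2\mathsf e^3=o(1)$ on $G$.

From time $t_2$ on, kill the system outside $G$, and let $g=g_t$ now denote the $\mathsf m$-density of the surviving mass. By approximation we may assume $g>0$ on $G$. Put
$$\tilde g=g+\mathbf 1_{G^c},\qquad\mathsf B(a|b)=a\log(a/b)-a+b,\qquad H(t)=\mathsf m(\mathsf B(g|1)).$$
Then $H(t_2)\le C\log^8N$, and
$$\begin{aligned}H'&=\sum_{z,z'}\mathsf m(z)r(z,z')\,g(z)\log\frac{\tilde g(z')}{\tilde g(z)}\\&=-\sum_{z,z'}\mathsf m(z)r(z,z')\,\mathsf B\big(g(z)|\tilde g(z')\big)+\mathsf m(\mathsf sg)+\sum_{z,\ z'\notin G}\mathsf m(z)r(z,z').\end{aligned}$$
The middle term is $o(1)$. The last is at most $2N\,\mathsf m(\mathsf e>N^{-2/5}-2/N)=o(1)$, by Hoeffding's inequality.

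In the first term, the law of a particle's new value does not depend on its old value. Summing over the old value first and using (B4) bounds the sum below by
$$\sum_a\mathsf m(\operatorname{Ent}_ag)\ge\operatorname{Ent}_{\mathsf m}g=H-\mathsf B(\mathsf m(g)|1)=H-o(1).$$
The last equality uses Step 2. Thus $H'\le-H+o(1)$ on $[t_2,t_3]$, and $H(t_3)=o(1)$. It follows that $\mathsf m|g_{t_3}-1|=o(1)$, and hence $\operatorname{TV}(p_{t_3},\mathsf m)=o(1)$. Projecting to counts completes the proof. ∎

## Appendix A. Technical results and proofs

### A.1. Auxiliary results

**Proof of Lemma 4.1.** Suppose that $u$ has total mass zero and $F(u,\delta_y)$ is constant in $y$. This constant is $F(u,\mu_0^*)$, which vanishes because $F(\delta_x,\mu_0^*)$ is constant in $x$. Then $\nu_0^*+su$ is optimal for small $s$, so $u=0$. The same holds for the other player. Thus $F$ is nondegenerate on vectors of mass zero, and $n_1=n_2$.

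As $\sigma\to0$, every limit point of $(\nu^*_\sigma,\mu^*_\sigma)$ is an unregularized MNE, and so equals $(\nu^*_0,\mu_0^*)$. For $\sigma$ bounded away from zero, the Gibbs formulas bound all weights from below. This gives $\delta$.

For $\theta>0$, define $W(z)=\theta w(z/\theta)$, where
$$w(u,v)=\log\sum_y\mu^*_\sigma(y)e^{F(u,\delta_y-\mu^*_\sigma)}+\log\sum_x\nu^*_\sigma(x)e^{-F(\delta_x-\nu^*_\sigma,v)}.$$
For $\theta=0$, define
$$W(u,v)=\max_yF(u,\delta_y-\mu_0^*)-\min_xF(\delta_x-\nu_0^*,v).$$

The function $w$ is convex, with $w(0)=0$ and $\nabla w(0)=0$. Its derivatives of orders one to three are bounded by $C$. Its Hessian is a sum of variances under tilted measures whose weights are at least $c$ when $|\zeta|\le1$. By nondegeneracy, $\nabla^2w\succeq cI$ on that ball. These facts give (4.1) for $\theta>0$. For $\theta=0$, (4.1) follows from homogeneity and nondegeneracy.

The first bound in (4.4) follows from
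$$\langle\nabla w,\zeta\rangle-w=\int_0^1s\,\nabla^2w(s\zeta)(\zeta,\zeta)\,ds.$$
The second follows from $\langle\nabla w,\zeta\rangle-2w=O(|\zeta|^3)$ and (4.1).

For $\sigma>0$, the Gibbs formulas for the MNE give, in any game,
$$g(\nu)-g(\nu^*_\sigma)=F(\nu-\nu^*_\sigma,\mu^*_\sigma)+W(u,0)/N,$$
$$\tau\operatorname{D_{KL}}(\nu|\pi)-\tau\operatorname{D_{KL}}(\nu_\sigma^*|\pi)=\tau\operatorname{D_{KL}}(\nu|\nu^*_\sigma)-F(\nu-\nu^*_\sigma,\mu^*_\sigma).$$
Adding these and their analogues for the second player gives (4.2). For $\sigma=0$, (4.2) holds because all actions earn the value at the equilibrium.

At a state $z$, a subgradient of $W$ is given by
$$\langle\nabla W,(u',v')\rangle=F(u',\Phi-\mu^*_\sigma)-F(\Psi-\nu^*_\sigma,v').$$
The drift of the chain is $N(\Psi-\nu^*_\sigma,\Phi-\mu^*_\sigma)-z$, and $\nabla W$ annihilates its first term. Convexity gives the lower bound in (4.3). The upper bound follows from $\nabla^2W\preceq(C/\theta)I$. ∎

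**Proof of Lemma 4.2.** (a) Let the edge join $(k,l)$ and $(k+e_a-e_b,l)$. All counts at both endpoints are at least $\delta N$. Choose $i$ with $\Psi_\sigma(l/N)(i)\ge1/n_1$. The jumps $(i,b)$ and $(i,a)$ take the two endpoints to $(k+e_i-e_b,l)$, at rates at least $\delta N/n_1$. Edges in the second component are treated in the same way. Each jump starts at an endpoint of its edge, so it is used at most $2D$ times.

(b) If $\varphi$ is supported in $B$, then (1.1) and part (a) give
$$2\langle\varphi,\mathcal L\varphi\rangle=-\sum_{z,z'}r(z,z')(\varphi(z')-\varphi(z))^2+D\|\varphi\|_2^2\le-cN\mathcal E(\varphi)+D\|\varphi\|_2^2,$$
with $\mathcal E$ as in (B1). Let $\varphi_t$ be a row or a column of $e^{-Dt}P^B_t$. By (1.1), $\|\varphi_t\|_1\le1$. So (B1) gives
$$\frac d{dt}\|\varphi_t\|_2^2\le-cN\|\varphi_t\|_2^{2+4/D},$$
and hence $\|\varphi_t\|_2^2\le C(Nt)^{-D/2}$. Now apply Cauchy–Schwarz to $P^B_t=P^B_{t/2}P^B_{t/2}$.

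(c) Leaving $B$ takes more than $\delta N$ jumps, while the number of jumps by time $t_0$ is Poisson with mean $\delta N/2$. By Chebyshev's inequality, the probability $\varepsilon$ of leaving by time $t$ is at most $C/N$. Concavity of entropy and part (b) give
$$S(t)\ge(1-\varepsilon)\log\big(c(Nt)^{D/2}\big).$$
Since $\varepsilon\log N\le C$ and $S\ge0$, the claim follows. ∎

### A.2. Proof of Proposition 2.4

1\. Let $f(x,y)=xy$ on $\{\pm1\}^2$. Then $H=N\operatorname{NI}=|k_+-k_-|+|l_+-l_-|$, and both differences are odd. Exactly one player's best response agrees with that player's own majority. Call this player's absolute difference $a$ and the other's $b$.

Then $H$ increases by $2$ at rate $(N-a)/2$ and decreases by at most $2$ at rate $(N+b)/2$. The function $\chi(s)=s+\sqrt Ne^{-s/\sqrt N}$ has $0\le\chi'\le1$ on $[0,\infty)$, and $\chi''$ is positive and decreasing. Therefore
$$\mathcal L\chi(H)\ge-H\chi'(H)+N\chi''(H)\ge-H+\sqrt Ne^{-H/\sqrt N}.$$
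Under an invariant law, Jensen's inequality shows that $x=\mathbb EH/\sqrt N$ satisfies $x\ge e^{-x}$. Hence $x>\frac12$.

2\. Let $f(x,y)=\operatorname{sign}(y-x)$ on $\{1,\dots,m\}^2$. Select the smallest best response, and start all particles at $1$. Each jump raises the largest action in use by at most one. While action $m$ is unused, $\operatorname{NI}=2$. By Markov's inequality, the probability of at least $m-1$ jumps by time $t$ is at most $2Nt/(m-1)\le\frac12$.

3\. Let $f$ be block diagonal with two copies of matching pennies, and let $\pi,\rho$ be uniform. Suppose that all particles lie in the same block. Since $N$ is odd, each player has an action in that block that beats both actions of the other block by at least $1/N$. So the system leaves the block at rate at most $4Ne^{-1/(N\tau)}$.

The laws started in the two blocks are therefore at distance at least $1-8Nte^{-1/(N\tau)}$. If $\Delta(t)\le\frac14$, this distance is at most $\frac12$, which gives the claim. ∎

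## Appendix B. Notation and standard facts

**(B1) Nash's inequality** [Na, CKS]. For finitely supported $\varphi$ on $\mathbb Z^D$, let $\mathcal E(\varphi)=\sum_{\text{edges}}(\varphi(z)-\varphi(z'))^2$. Then
$$\|\varphi\|_2^{2+4/D}\le C_D\,\mathcal E(\varphi)\,\|\varphi\|_1^{4/D}.$$

**(B2) Poincaré's inequality.** Let $Q$ be a lattice box with at most $L$ points per side. Changing one coordinate at a time gives
$$\frac1{|Q|}\sum_{z,z'\in Q}|\varphi(z)-\varphi(z')|\le L\sum_{\text{edges in }Q}|\varphi(z)-\varphi(z')|.$$

**(B3) Maximal entropy.** A random point $Z$ of a translate of $\mathbb Z^D$ has Shannon entropy at most $D\log(1+\mathbb E|Z|)+C_D$. This follows by comparing its law with the weights $e^{-|z|/(1+\mathbb E|Z|)}$.

**(B4) Tensorization** [BLM, Chapter 4]. For $g\ge0$,
$$\operatorname{Ent}_{\mathsf m}g:=\mathsf m(g\log g)-\mathsf m(g)\log\mathsf m(g)=\inf_{b>0}\mathsf m(\mathsf B(g|b)).$$
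If $\mathsf m$ is a product measure and $\operatorname{Ent}_a$ is this quantity in coordinate $a$ with the others fixed, then $\operatorname{Ent}_{\mathsf m}g\le\sum_a\mathsf m(\operatorname{Ent}_ag)$.

**(B5) Strict complementarity** [BKS]. Every matrix game has an equilibrium at which each action either has positive weight or is not a best response.
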